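\documentclass[journal,onecolumn,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\Ein}{\mathcal{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\RS}{\mathrm{RS}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\id}{\mathbb{I}}
\newcommand{\eB}{e_{\mathrm B}}
\newcommand{\eE}{e_{\mathrm E}}
\DeclareMathOperator{\tr}{tr}

\title{The Price of a Safety Margin on the\\ Pure-Loss Bosonic Wiretap Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the pure-loss bosonic wiretap channel when the receiver must decode whenever he gets at least a fraction $\kappa$ of the light, and the message must stay secret whenever a passive eavesdropper gets at most a fraction $\tau<\kappa$. Any safety margin makes $\kappa+\tau>1$. We determine the secrecy capacity in closed form, for every average photon number and with no restriction on the input states. With lasers, every increase of $\tau$ costs rate. With entangled light, raising $\tau$ from $1-\kappa$ to $1/2$ costs nothing. Whenever $\kappa+\tau>1$, the capacity cannot be reached by entangling a bounded number of modes. In the low-photon-flow limit the gain over lasers is a factor of up to two, and it is attained by pulse-position modulation with a quantum Reed-Solomon code. At low photon flow, the same formula gives the best rate at prescribed error and secrecy exponents on a known channel, to within a constant number of nats per photon.
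\end{abstract}

\section{Introduction}
In a wiretap channel \cite{wyner,ck}, a sender Alice transmits to a receiver Bob while an eavesdropper Eve observes a second output. The \emph{secrecy capacity} is the highest rate at which Bob can decode while Eve's observation becomes independent of the message. The model has a quantum version \cite{cwy,devetak}, whose basic optical example is the \emph{pure-loss bosonic wiretap channel}: Bob receives a fraction $\eta$ of the light and Eve receives the rest. Its secrecy capacity is known, and coherent states achieve it \cite{wolf,gse,wildeqi}.

H\"anggi, M\'endez Veiga, and Wang \cite{hmw} recently reached the dominant term of this capacity at low photon flow with lasers, direct detection, and polynomial-time algorithms. Their scheme has two separate settings. The dimension of a Reed-Solomon code is matched to Bob's share of the light, and the amount removed by an extractor is matched to Eve's share. A cautious user would not base both on the same value of $\eta$, because a lost message can be sent again and a leaked one cannot be taken back. She would require decoding when Bob's share is at least $\kappa$, and secrecy when Eve's share is at most some $\tau>1-\kappa$. We ask what this margin costs, and whether lasers remain optimal.

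This is a compound wiretap channel. For such channels with quantum outputs, general results take the form of multi-letter expressions \cite{bccd}. Lossy bosonic ones were studied in \cite{srvn,sn}, and the rate of coherent-state signaling, \eqref{eq:laser} below, is our benchmark. For erasure channels with known parameters, recent work has determined the second-order private rate \cite{wilde26}; there Eve's share is always the complement of Bob's.

We determine the capacity over all input states. It exceeds the coherent-state rate as soon as there is a margin, and the margin is free until Eve is allowed half of the light. The reason is that a random pure state looks maximally mixed to anyone holding less than half of it \cite{lubkin,page,hp}, whereas a coherent state stays pure under loss. A related advantage of entangled shares is known in secret sharing \cite{gottesman,matsumoto}, and our explicit scheme carries Matsumoto's construction over to pulse-position modulation (PPM). What is new here is the capacity formula with its converse, and the proof that bounded entanglement cannot attain it.

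The formula matters even when $\eta$ is known, because the number of photons reaching each party fluctuates. We use it to bound the trade-off between rate, error exponent, and secrecy exponent. At low photon flow, the bounds are exact for codes with a fixed total photon number, and the secrecy exponent stays bounded away from zero as the rate approaches capacity.

\section{Setup and Background}
Each use of the channel is a beam-splitter,
\begin{equation}
\hat b=\sqrt{\eta}\,\hat a+\sqrt{1-\eta}\,\hat v,\qquad
\hat e=\sqrt{1-\eta}\,\hat a-\sqrt{\eta}\,\hat v,
\end{equation}
where $\hat a,\hat b,\hat e$ belong to Alice, Bob, and Eve, and the mode $\hat v$ is in the vacuum. The transmissivity is the same in all $n$ uses. We write $\Lc_x$ for the channel that keeps a fraction $x$ of the light in every mode. Bob sees $\Lc_\eta$, Eve sees $\Lc_{1-\eta}$, and $\Lc_x\circ\Lc_y=\Lc_{xy}$.

A code assigns an $n$-mode state $\rho_m$ to each value of a uniform message $M\in\M$, and gives Bob a measurement $\{\Lambda_m\}$. Neither depends on the actual $\eta$. Let $\bar\rho$ be the average of the $\rho_m$, and let $\nu(\rho)$ be the mean total photon number of $\rho$. We impose $\nu(\bar\rho)\le n\Ein$, where $0<\Ein<\infty$. The probability of error and the leakage at share $x$ are
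\begin{equation}
\epsilon(x)=1-\frac1{|\M|}\sum_m\tr\Lambda_m\Lc_x(\rho_m),\qquad
\Delta(x)=\frac1{2|\M|}\sum_m\|\Lc_x(\rho_m)-\Lc_x(\bar\rho)\|_1 .
\end{equation}
Thus $\Delta$ is the distance from the ideal system used in \cite{hmw}, and it covers all joint measurements by Eve. It is nondecreasing in $x$.

A rate $R$ is \emph{$(\kappa,\tau)$-achievable} if there are codes with $\liminf\frac1n\ln|\M|\ge R$, $\sup_{x\ge\kappa}\epsilon(x)\to0$, and $\Delta(\tau)\to0$. If $\kappa\le\tau$, Eve can simulate Bob and no positive rate is achievable. We therefore assume $0\le\tau<\kappa\le1$. All logarithms are natural. Put $z^+=\max\{z,0\}$ and
\begin{equation}
g(z)=(1+z)\ln(1+z)-z\ln z,\qquad s(x)=g(x\Ein),\qquad \tau^*=\min\{\tau,1-\tau\}.
\end{equation}

\begin{theorem}\label{thm:cap}
The supremum of the $(\kappa,\tau)$-achievable rates is
\begin{equation}\label{eq:cap}
C(\kappa,\tau)\triangleq s(\kappa)-s(\tau)+\big[s(\tau^*)-s(1-\kappa)\big]^+ .
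\end{equation}
\end{theorem}

For $1-\kappa\le\tau\le1/2$ this equals $s(\kappa)-s(1-\kappa)$, the secrecy capacity when $\eta$ is known to be $\kappa$.

\begin{theorem}\label{thm:restricted}
(a) If every $\rho_m$ must be a mixture of coherent states, the supremum is
\begin{equation}\label{eq:laser}
s(\kappa)-s(\tau).
\end{equation}
(b) Let $\kappa+\tau>1$ and fix $\ell\ge1$. If every $\rho_m$ must be a mixture of pure states that factorize over groups of at most $\ell$ modes, the supremum is strictly smaller than $C(\kappa,\tau)$.
\end{theorem}

Part (a) is the benchmark (cf.\ \cite{gse,sn}) and is not claimed as new. It follows from our proofs at no extra cost.

As $\Ein\downarrow0$ we have $s(x)=x\Ein\ln\frac1\Ein+O(\Ein)$, so
\begin{equation}\label{eq:low}
C(\kappa,\tau)=O(\Ein)+\Ein\ln\frac1\Ein\cdot
\begin{cases}
\kappa-\tau, & \kappa+\tau\le1,\\
2\kappa-1, & 1-\kappa\le\tau\le1/2,\\
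2(\kappa-\tau), & \tau\ge1/2.
\end{cases}
\end{equation}
Laser schemes, including that of \cite{hmw}, are limited to the coefficient $\kappa-\tau$ in all three cases. For $\kappa=0.8$ and $\tau=0.5$, the two coefficients are $0.6$ and $0.3$. For the same shares and $\Ein\to\infty$, the rates \eqref{eq:cap} and \eqref{eq:laser} tend to $\ln4$ and $\ln1.6$.

\section{The Schemes}
We use a random scheme, which reaches \eqref{eq:cap} for every $\Ein$, and an explicit scheme for small $\Ein$. They are built from the following ingredients.

\medskip
\emph{States with a fixed photon number.} The states of $j$ photons in $n$ modes form the symmetric subspace $\Hc_j$ of $(\mathbb C^n)^{\otimes j}$. It has dimension $d_j=\binom{n+j-1}{j}$, and the unitary group $U(n)$ acts irreducibly on it. Let $\Pi_j$ be the projector onto $\Hc_j$. For a state $\psi$ on $\Hc_N\subset\Hc_j\otimes\Hc_{N-j}$, let $\psi^{(j)}$ be its marginal on $\Hc_j$. Then
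\begin{equation}\label{eq:blocks}
\Lc_x(\psi)=\bigoplus_j\Pr(J_x=j)\,\psi^{(j)},\qquad J_x\sim\mathrm{Bin}(N,x).
\end{equation}
Indeed, the beam-splitter maps $|u\rangle^{\otimes N}$ to $\sum_j\sqrt{\Pr(J_x=j)}\,|u\rangle^{\otimes j}|u\rangle^{\otimes(N-j)}$, these inputs span $\Hc_N$, and different values of $j$ leave different photon numbers in the discarded port.

\medskip
\emph{Random codewords.} Let $N=\lfloor n\Ein\rfloor$, and let $u$ be a uniformly random unit vector in $\mathbb C^n$. We draw codewords $\psi$ from one of three ensembles:
\begin{enumerate}
\item[(A)] a uniformly random pure state of $\Hc_N$;
\item[(B)] the number state $|u\rangle^{\otimes N}$;
\item[(C)] the coherent state with amplitude vector $\sqrt N u$, averaged over a common phase of all modes.
\end{enumerate}
For (C), equation \eqref{eq:blocks} holds with $\psi^{(j)}=|u\rangle\langle u|^{\otimes j}$ and $J_x$ Poisson with mean $xN$. Put $w_j=d_{N-j}$ for (A) and $w_j=1$ for (B) and (C), and let $r_j=d_j/w_j$. In each case $\psi^{(j)}$ has rank at most $w_j$, and its distribution is invariant under $U(n)$.

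\medskip
\emph{Single-photon PPM.} Let $\Ein\le1/2$, and let $b$ be the largest power of two not exceeding $1/\Ein$. We use $b$ frames of $\lceil1/\Ein\rceil$ modes. Each frame holds one photon in its first $b$ positions, which we label by the field $\mathbb F_b$. The power constraint is met. The channel $\Lc_x$ delivers each frame intact with probability $x$ and empties it otherwise, independently across frames.

\medskip
\emph{Reed-Solomon states.} Let $\RS_j\subset\mathbb F_b^b$ consist of the polynomials of degree less than $j$, evaluated at all field elements. Since $\RS_j^\perp=\RS_{b-j}$, the code $\Cc=\RS_{b/2}$ is self-dual. For $p,q,c\in\mathbb F_b^b$ let
\begin{equation}
X^p|c\rangle=|c+p\rangle,\qquad Z^q|c\rangle=(-1)^{\mathrm{Tr}(q\cdot c)}|c\rangle,\qquad
|\Cc\rangle=|\Cc|^{-1/2}\sum_{c\in\Cc}|c\rangle,
\end{equation}
where $\mathrm{Tr}$ is the trace from $\mathbb F_b$ to $\mathbb F_2$. The operators $X^c$ and $Z^c$ with $c\in\Cc$ all commute and fix $|\Cc\rangle$.

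\medskip
The \emph{random scheme} uses a public table of $|\M|L$ independent codewords $\psi_{m,l}$ from one of the ensembles. To send $m$, Alice picks $l\in\{1,\dots,L\}$ uniformly, so $\rho_m=\frac1L\sum_l\psi_{m,l}$. Bob measures his total photon number $j$ and then applies a minimum-error measurement for the states $\rho_m^{(j)}$.

The \emph{explicit scheme} is Reed-Solomon stabilizer secret sharing as in \cite{matsumoto}, with one photon per share. It has integer parameters $b/2\le t<k\le b$ and carries $2(k-t)$ field elements. Alice proceeds as follows:
\begin{enumerate}
\item Form $p,q\in\RS_k$ whose coefficients of degrees $t,\dots,k-1$ are the message and whose lower coefficients are uniformly random.
\item Send $X^pZ^q|\Cc\rangle$ in the $b$ frames.
\end{enumerate}
Bob proceeds as follows:
\begin{enumerate}
\item Find the set $S$ of nonempty frames, without measuring the positions within them. Give up if $|S|<k$.
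\item Let $\Cc_S$ consist of the words of $\Cc$ that vanish outside $S$. Measure $Z^c$ and $X^c$ for $c$ in an $\mathbb F_2$-basis of $\Cc_S$.
\item Solve the resulting linear equations for $p,q\in\RS_k$, and output the coefficients of degree at least $t$.
\end{enumerate}
Both parties need only linear algebra and Clifford circuits of size polynomial in $b$, acting on the qubits that label the positions. No seed is used.

\section{Choice of Parameters and Asymptotic Analysis}\label{sec:asym}
In this section we prove Theorems \ref{thm:cap} and \ref{thm:restricted}. We use two bounds that are proved in Section~\ref{sec:finite}.

\begin{proposition}\label{prop:random}
For each ensemble and all $n,|\M|,L,\kappa,\tau$, some table of codewords gives
\begin{equation}\label{eq:random}
\sup_{x\ge\kappa}\epsilon(x)\le3\,\Ex\min\Big\{1,\frac{4|\M|L}{r_{J_\kappa}}\Big\},\qquad
\Delta(\tau)\le3\,\Ex\min\Big\{1,\sqrt{\frac{r_{J_\tau}}{L}}\Big\}.
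\end{equation}
\end{proposition}

\begin{proposition}\label{prop:explicit}
The explicit scheme has $\sup_{x\ge\kappa}\epsilon(x)\le\Pr(\mathrm{Bin}(b,\kappa)<k)$ and $\Delta(\tau)\le\Pr(\mathrm{Bin}(b,\tau)>t)$.
\end{proposition}

\medskip
\emph{Rate of the random scheme.} Let $f(x)=s(x)-s(1-x)$ for (A), and $f(x)=s(x)$ for (B) and (C). Stirling's formula gives $\ln d_j=ng(j/n)+O(\ln n)$ for $j=O(n)$. Hence $\frac1n\ln r_{J_x}\to f(x)$ in probability. For small $\delta>0$ choose
\begin{equation}
L=\big\lceil e^{n(f(\tau)^++\delta)}\big\rceil,\qquad
|\M|=\big\lfloor e^{n(f(\kappa)-f(\tau)^+-2\delta)}\big\rfloor .
\end{equation}
Both bounds in \eqref{eq:random} then vanish, so every positive rate below $f(\kappa)-f(\tau)^+$ is achievable. For (B) and (C) this number is \eqref{eq:laser}. For (A) we have $f(\tau)^+=s(\tau)-s(\tau^*)$, so it is
\[
s(\kappa)-s(\tau)+s(\tau^*)-s(1-\kappa).
\]
The larger of the two is $C(\kappa,\tau)$. This proves achievability in Theorems \ref{thm:cap} and \ref{thm:restricted}(a).

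\medskip
\emph{Rate of the explicit scheme.} Let $\kappa+\tau\ge1$, and choose
\begin{equation}
k=\lfloor\kappa b-b^{3/4}\rfloor,\qquad t=\max\{b/2,\lceil\tau b+b^{3/4}\rceil\}.
\end{equation}
For small $\Ein$ we have $t<k$. By Hoeffding's inequality, both probabilities in Proposition~\ref{prop:explicit} are at most $e^{-2\sqrt b}$, which vanishes as $\Ein\downarrow0$. The rate is
\begin{equation}
\frac{2(k-t)\ln b}{b\lceil1/\Ein\rceil}=\big(2\kappa-\max\{1,2\tau\}\big)\,\Ein\ln\frac1\Ein+O(\Ein).
\end{equation}
This matches \eqref{eq:low} to within a constant number of nats per photon.

\medskip
\emph{Optimality.} Write $H_x(\rho)$ for the von Neumann entropy of $\Lc_x(\rho)$. It is finite when $\nu(\rho)$ is. As in \cite{wildeqi}, we compare with the $n$-mode thermal state $\theta$ that has mean photon number $\Ein$ in each mode. Since $\Lc_x(\theta)$ is thermal, its logarithm is affine in the total photon number, and the relative entropy is
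\begin{equation}
D\big(\Lc_x(\rho)\|\Lc_x(\theta)\big)=ns(x)-H_x(\rho)+\beta(x)\big(\nu(\rho)-n\Ein\big).
\end{equation}
Here $\beta(x)=x\ln(1+\frac1{x\Ein})$ is increasing, with $\beta(0)=0$. For $x<y$, data processing gives
\begin{equation}
\Gamma_{x,y}(\rho)\triangleq D\big(\Lc_y(\rho)\|\Lc_y(\theta)\big)-D\big(\Lc_x(\rho)\|\Lc_x(\theta)\big)\ge0,
\end{equation}
and we obtain the identity
\begin{equation}\label{eq:identity}
H_y(\rho)-H_x(\rho)=n\big[s(y)-s(x)\big]+\big[\beta(y)-\beta(x)\big]\big(\nu(\rho)-n\Ein\big)-\Gamma_{x,y}(\rho).
\end{equation}

\begin{lemma}\label{lem:info}
Let $M$ have any distribution on a finite set, let $\bar\rho=\Ex\rho_M$ satisfy $\nu(\bar\rho)\le n\Ein$, and let $I_x=H_x(\bar\rho)-\Ex H_x(\rho_M)$. Then $I_\kappa-I_\tau\le nC(\kappa,\tau)$.
\end{lemma}

\begin{IEEEproof}
Write each $\rho_m$ as a mixture of pure states $\psi$, in any way. The quantity
\[
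H_x(\rho_m)-\Ex[H_x(\psi)\mid m]=\Ex\big[D(\Lc_x(\psi)\|\Lc_x(\rho_m))\mid m\big]
\]
is nondecreasing in $x$. Hence $H_\tau(\rho_m)-H_\kappa(\rho_m)\le\Ex[H_\tau(\psi)-H_\kappa(\psi)\mid m]$. Applying \eqref{eq:identity} to $\bar\rho$, we get
\begin{equation}\label{eq:split}
I_\kappa-I_\tau\le n\big[s(\kappa)-s(\tau)\big]+\Ex\big[H_\tau(\psi)-H_\kappa(\psi)\big].
\end{equation}

Suppose $\kappa+\tau\le1$. Beam-splitters can then divide $\psi$ into parts $F,G,F'$ with shares $\tau,\kappa-\tau,\tau$, and a remainder. Each of $FG$ and $F'G$ is an isometric image of $\Lc_\kappa(\psi)$. Strong subadditivity, in the form $H(FG)+H(F'G)\ge H(F)+H(F')$, gives $H_\kappa(\psi)\ge H_\tau(\psi)$. The last term in \eqref{eq:split} is thus at most zero.

Suppose $\kappa+\tau>1$, so that $1-\kappa<\tau^*$. Since $\psi$ is pure, the two outputs of a beam-splitter have equal entropies: $H_x(\psi)=H_{1-x}(\psi)$. Therefore $H_\tau(\psi)-H_\kappa(\psi)=H_{\tau^*}(\psi)-H_{1-\kappa}(\psi)$. We average \eqref{eq:identity} over $\psi$, use $\Ex\nu(\psi)\le n\Ein$, and substitute into \eqref{eq:split} to obtain
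\begin{equation}\label{eq:deficit}
I_\kappa-I_\tau\le nC(\kappa,\tau)-\Ex\,\Gamma_{1-\kappa,\tau^*}(\psi).
\end{equation}
The lemma follows because $\Gamma_{1-\kappa,\tau^*}\ge0$.
\end{IEEEproof}

For a code, Fano's inequality and the Holevo bound give the first inequality below. The second is the continuity bound for conditional entropy \cite[Lemma~2]{winter}, applied to the real and ideal states:
\begin{equation}\label{eq:fano}
I_x\ge(1-\epsilon(x))\ln|\M|-\ln2,\qquad I_x\le2\Delta(x)\ln|\M|+g(\Delta(x)).
\end{equation}
Thus every achievable rate is at most $\liminf\frac1n(I_\kappa-I_\tau)$, and Lemma~\ref{lem:info} completes the proof of Theorem~\ref{thm:cap}. For coherent $\psi$ we have $H_x(\psi)=0$, so \eqref{eq:split} completes the proof of Theorem~\ref{thm:restricted}(a).

\medskip
\emph{Bounded entanglement.} To prove Theorem~\ref{thm:restricted}(b), put $x=1-\kappa$, $y=\tau^*$, and $\Gamma=\Gamma_{x,y}$. We first show that $\Gamma(\psi)>0$ for every pure $\psi$ of finite energy on finitely many modes.

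Suppose $\Gamma(\psi)=0$. If $x=0$, this says that $\Lc_y(\psi)=\Lc_y(\theta)$. If $x>0$, we reach the same conclusion from Petz's equality theorem \cite{jp}. It states that if $\sigma$ and $\mathcal N(\sigma)$ are faithful and $D(\mathcal N(\omega)\|\mathcal N(\sigma))=D(\omega\|\sigma)<\infty$, then the map
\[
Y\mapsto\sigma^{1/2}\mathcal N^\dagger\big(\mathcal N(\sigma)^{-1/2}\,Y\,\mathcal N(\sigma)^{-1/2}\big)\sigma^{1/2}
\]
takes $\mathcal N(\omega)$ back to $\omega$. Take $\omega=\Lc_y(\psi)$, $\sigma=\Lc_y(\theta)$, and $\mathcal N=\Lc_\lambda$ with $\lambda=x/y$. On one mode, with $\hat n=\hat a^\dagger\hat a$, the Kraus operators of $\mathcal N$ are $\sqrt{(1-\lambda)^j/j!}\;\lambda^{\hat n/2}\hat a^j$. Those of the recovery map are therefore
\[
\sqrt{\frac{(1-1/\mu)^j}{\mu\,j!}}\;(\hat a^\dagger)^j\mu^{-\hat n/2},\qquad \mu=\frac{1+y\Ein}{1+x\Ein}.
\]
This is the quantum-limited amplifier of gain $\mu$ (cf.\ \cite{ldw}).

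Loss followed by this amplifier fixes both $\omega$ and $\sigma$. It maps a characteristic function $\chi(\xi)$ to $\chi(\sqrt{\mu\lambda}\,\xi)$ times a fixed Gaussian. The continuous function $\chi_\omega/\chi_\sigma$ is thus invariant under $\xi\mapsto\sqrt{\mu\lambda}\,\xi$. Since $\mu\lambda<1$, it equals its value $1$ at the origin, so again $\Lc_y(\psi)=\Lc_y(\theta)$. The channel $\Lc_y$ with $y>0$ is injective, since it too rescales the argument of $\chi$ and multiplies by a Gaussian. Hence $\psi=\theta$, which is impossible for a pure state.

Next consider the pure states on $\ell'\le\ell$ modes with $\nu\le2\ell'\Ein$. This set is compact in trace norm, and entropy is continuous under such an energy bound \cite[Ch.~11]{holevo}. Since $\nu$ is lower semicontinuous, \eqref{eq:identity} shows that $\Gamma$ is lower semicontinuous on the set. Hence $\Gamma\ge\gamma_\ell$ on all these sets, for some $\gamma_\ell>0$.

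Now use the factorized pure states in \eqref{eq:deficit}. Groups with more than $2\Ein$ photons per mode cover at most $n/2$ modes in expectation. The expected number of other groups is therefore at least $n/(2\ell)$. Since $\Gamma$ is nonnegative and additive over groups, $\Ex\,\Gamma(\psi)\ge n\gamma_\ell/(2\ell)$. By \eqref{eq:fano}, the rate is at most $C(\kappa,\tau)-\gamma_\ell/(2\ell)$. This proves Theorem~\ref{thm:restricted}(b).

\section{Finite Block Length Analysis}\label{sec:finite}
We now prove Propositions \ref{prop:random} and \ref{prop:explicit}, and then study how fast error and leakage can decay.

\medskip
\emph{Probability of error.} In the random scheme, let $\epsilon_j$ be Bob's error probability given $j$ photons. It is nonincreasing in $j$, because $\rho_m^{(j-1)}$ is a marginal of $\rho_m^{(j)}$. As $J_x$ is stochastically increasing in $x$, we have $\sup_{x\ge\kappa}\epsilon(x)=\epsilon(\kappa)=\sum_j\Pr(J_\kappa=j)\epsilon_j$.

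Let $P_m$ project onto the support of $\rho_m^{(j)}$. Its rank is at most $Lw_j$, so invariance and Schur's lemma give $\Ex P_m\le(L/r_j)\Pi_j$. The Hayashi--Nagaoka inequality \cite{hn} states that
\[
\id-(P+T)^{-1/2}P(P+T)^{-1/2}\le2(\id-P)+4T\qquad(0\le P\le\id,\ T\ge0).
\]
We apply it with $P=P_m$ and $T=\sum_{m'\ne m}P_{m'}$. Since $\tr(\id-P_m)\rho_m^{(j)}=0$ and $T$ is independent of $\rho_m$,
\begin{equation}\label{eq:errj}
\Ex\,\epsilon_j\le\min\{1,4|\M|L/r_j\}.
\end{equation}

In the explicit scheme, $X^pZ^q|\Cc\rangle$ is an eigenvector of $Z^c$ and $X^c$ for $c\in\Cc$, with eigenvalues $(-1)^{\mathrm{Tr}(c\cdot p)}$ and $(-1)^{\mathrm{Tr}(c\cdot q)}$. Because $\Cc_S$ is $\mathbb F_b$-linear, Bob learns $c\cdot p$ and $c\cdot q$ for all $c\in\Cc_S$. Suppose $p'\in\RS_k$ gives the same values as $p$. The dual of a shortened code is the punctured dual code, so $p-p'$ agrees on $S$ with a word of $\Cc^\perp=\Cc$. If $|S|\ge k$, these two polynomials coincide, and $p-p'$ has degree less than $b/2\le t$. The same holds for $q$. Bob therefore decodes correctly whenever $|S|\ge k$.

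\medskip
\emph{Secrecy.} In the random scheme, $\Ex\psi^{(j)}=\Pi_j/d_j$ by Schur's lemma. We claim that
\begin{equation}\label{eq:variance}
\Ex\big\|\psi^{(j)}-\Pi_j/d_j\big\|_2^2=\Ex\tr\big(\psi^{(j)}\big)^2-1/d_j\le1/w_j .
\end{equation}
For (B) and (C) this is immediate. For (A) we adapt the purity computation of \cite{lubkin}. Take two copies of $\Hc_j\otimes\Hc_{N-j}$, and let $W_1$ and $W_2$ swap the first and the second factors, respectively. Then
\[
\Ex\,\psi^{\otimes2}=\frac{\Pi_N^{\otimes2}(\id+W_1W_2)}{d_N(d_N+1)}.
\]
By Schur's lemma, the two partial traces of $\Pi_N$ are $(d_N/d_j)\Pi_j$ and $(d_N/d_{N-j})\Pi_{N-j}$. Hence
\[
\Ex\tr\big(\psi^{(j)}\big)^2=\frac{\tr\Pi_N^{\otimes2}(W_1+W_2)}{d_N(d_N+1)}
=\frac{d_N}{d_N+1}\Big(\frac1{d_j}+\frac1{d_{N-j}}\Big),
\]
which proves \eqref{eq:variance}.

By \eqref{eq:blocks}, $\Delta(\tau)=\sum_j\Pr(J_\tau=j)\Delta_j$, where $\Delta_j\le1$ is the leakage of the states $\rho_m^{(j)}$. The triangle inequality, the Cauchy--Schwarz inequality, and the independence of the $L$ codewords give
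\begin{equation}\label{eq:leakj}
\Ex\,\Delta_j\le\Ex\big\|\rho_m^{(j)}-\Pi_j/d_j\big\|_1\le\sqrt{\frac{d_j}{Lw_j}}=\sqrt{\frac{r_j}{L}}.
\end{equation}
Each of $\epsilon(\kappa)$ and $\Delta(\tau)$ exceeds three times its mean with probability at most $1/3$. So \eqref{eq:errj} and \eqref{eq:leakj} prove Proposition~\ref{prop:random}.

In the explicit scheme, suppose Eve receives at most $t$ frames. Her state depends on $p$ and $q$ only through their values on those frames. Because the $t$ lowest coefficients are random, these values are uniform and independent for every message. Her state is thus independent of the message, which completes the proof of Proposition~\ref{prop:explicit}.

\medskip
\emph{Asymptotics revisited.} Let $\eta\in(1/2,1)$ now be known. Define $R^*(\eB,\eE)$ as the supremum of the rates of code sequences with
\begin{equation}
\epsilon(\eta)\le e^{-n\Ein\eB+o(n)},\qquad\Delta(1-\eta)\le e^{-n\Ein\eE+o(n)}.
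\end{equation}
Achievable pairs of exponents for classical optical channels appear in \cite{hes}. Below, $D$ applied to two numbers is the binary relative entropy.

\begin{theorem}\label{thm:exp}
Let $1-\eta<\tau<\kappa<\eta$, $\eB=D(\kappa\|\eta)$, and $\eE=D(\tau\|1-\eta)$. For every $\Ein$,
\begin{equation}\label{eq:expupper}
R^*(\eB,\eE)\le C(\kappa,\tau)+(\eB+\eE)\,\Ein .
\end{equation}
If $\Ein\le\big(\frac{1-\eta}{\eta}\big)^4$, then also $R^*(\eB,\eE)\ge C(\kappa,\tau)$. In that range, $C(\kappa,\tau)$ is the exact supremum over codes whose states all have the same definite total photon number.
\end{theorem}

Take $\tau=1/2$ and let $\kappa\uparrow\eta$. In the stated range of $\Ein$, every rate below the ordinary secrecy capacity $s(\eta)-s(1-\eta)$ is then achievable with
\begin{equation}
\Delta(1-\eta)\le\big(2\sqrt{\eta(1-\eta)}\,\big)^{n\Ein+o(n)} .
\end{equation}
This exponent does not shrink as the rate approaches capacity.

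\begin{IEEEproof}[Proof of the lower bound]
Use (A) if $\kappa+\tau>1$ and (B) otherwise. Choose $k=\lceil\kappa N\rceil$, $t=\lfloor\tau N\rfloor$, $L=\lceil r_t\rceil$, and $|\M|=\lfloor r_k/L\rfloor$. The rate tends to $C(\kappa,\tau)$. Proposition~\ref{prop:random}, applied with the shares $\eta$ and $1-\eta$, gives
\begin{align*}
\epsilon(\eta)&\le3\Pr(J_\eta<k)+12\sum_{j\ge k}\Pr(J_\eta=j)\,r_k/r_j,\\
\Delta(1-\eta)&\le3\Pr(J_{1-\eta}>t)+3\sum_{j\le t}\Pr(J_{1-\eta}=j)\sqrt{r_j/r_t}.
\end{align*}
Let $\zeta=\eta/(1-\eta)$. For $j<N$ we have $r_{j+1}/r_j\ge(n+j)/(j+1)\ge1/\Ein\ge\zeta^4$. In the first sum, consecutive binomial probabilities have ratio $\frac{N-j}{j+1}\zeta\le\zeta^2$, so the largest term is $j=k$. In the second sum the ratio is $\frac{N-j}{j+1}\zeta^{-1}\ge\zeta^{-2}$ for $j<t$, so the largest term is $j=t$. The Chernoff bound now yields the exponents $\eB$ and $\eE$.
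\end{IEEEproof}

\begin{IEEEproof}[Proof of the upper bounds]
We use a change of channel in the manner of \cite{haroutunian}. The extra work is needed because the code may superpose and mix different photon numbers. Fix
\[
1-\eta<\tau_2<\tau_1<\tau<\kappa<\kappa_1<\kappa_2<\eta .
\]
Lemma~\ref{lem:info} and \eqref{eq:fano} show that $\ln|\M|=O(n)$. We write $\epsilon=\epsilon(\eta)$ and $\Delta=\Delta(1-\eta)$.

\emph{Step 1: selecting a photon number.} By Markov's inequality, some integer $N<n\Ein+1$ has $\pi_0\triangleq\tr\Pi_N\bar\rho\ge(n\Ein+2)^{-2}$. For this $N$, let $J_x\sim\mathrm{Bin}(N,x)$ and
\[
\sigma=\frac1{\pi_0|\M|}\sum_m|m\rangle\langle m|\otimes\Pi_N\rho_m\Pi_N,\qquad
\omega_x=\frac1{|\M|}\sum_m|m\rangle\langle m|\otimes\Lc_x(\rho_m).
\]
Let $\sigma^{(j)}$ be the marginal of $\sigma$ on $M$ and $j$ photons, and let $h_j$ be the conditional entropy of $M$ in that state. Then $h_j$ is nonincreasing in $j$. Loss commutes with dephasing in the total photon number, so \eqref{eq:blocks} gives
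\begin{equation}\label{eq:dominate}
\Pi_j\,\omega_x\,\Pi_j\ge\pi_0\Pr(J_x=j)\,\sigma^{(j)} .
\end{equation}
Put $k=\lceil\kappa_1N\rceil$, $t=\lfloor\tau_1N\rfloor$, $\pi_{\mathrm B}=\pi_0\Pr(J_\eta=k)$, and $\pi_{\mathrm E}=\pi_0\Pr(J_{1-\eta}=t)$. The standard lower bound on binomial probabilities gives
\begin{equation}\label{eq:weights}
\pi_{\mathrm B}\ge e^{-n\Ein D(\kappa_1\|\eta)-O(\ln n)},\qquad
\pi_{\mathrm E}\ge e^{-n\Ein D(\tau_1\|1-\eta)-O(\ln n)} .
\end{equation}
These two relative entropies are strictly smaller than $\eB$ and $\eE$, respectively.

\emph{Step 2: Bob.} Let $\gamma=e^{-n\Ein\eB}$. Let $T_m$ be the spectral projector of $\Pi_k\Lambda_m\Pi_k$ for eigenvalues at least $\gamma$, and let $Q_m=\Pi_k-T_m$. Then $\sum_mT_m\le\Pi_k/\gamma$ and $\|Q_m\Lambda_m\|^2\le\|Q_m\Lambda_mQ_m\|\le\gamma$. Writing $Q_m=Q_m\Lambda_m+Q_m(\id-\Lambda_m)$, we get
\[
\big\|Q_m\Lc_\eta(\rho_m)^{1/2}\big\|_2\le\sqrt\gamma+\sqrt{\tr(\id-\Lambda_m)\Lc_\eta(\rho_m)} .
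\]
By \eqref{eq:dominate} and \eqref{eq:weights}, the test $\sum_m|m\rangle\langle m|\otimes T_m$ rejects $\sigma^{(k)}$ with probability at most $2(\gamma+\epsilon)/\pi_{\mathrm B}\to0$. It accepts the product of a uniform $M$ and the photon marginal of $\sigma^{(k)}$ with probability at most $1/(\gamma|\M|)$. The relative entropy between these two states is $\ln|\M|-h_k$. By data processing it is at least $(1-o(1))\ln(\gamma|\M|)-\ln2$. Hence
\begin{equation}\label{eq:hk}
h_k\le n\Ein\eB+o(n).
\end{equation}

\emph{Step 3: Eve.} Let $\omega'$ be $\omega_{1-\eta}$ dephased in the total photon number. By \eqref{eq:dominate}, $\omega'$ is a mixture of $\sigma^{(t)}$, with weight $\pi_{\mathrm E}$, and some other state. Revealing the component lowers the conditional entropy of $M$ by at most the binary entropy of $\pi_{\mathrm E}$, which is at most $\pi_{\mathrm E}\ln(e/\pi_{\mathrm E})$. With \eqref{eq:fano} and data processing, this gives
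\[
(1-2\Delta)\ln|\M|-g(\Delta)\le H(M|E)_{\omega'}\le\pi_{\mathrm E}h_t+(1-\pi_{\mathrm E})\ln|\M|+\pi_{\mathrm E}\ln\frac e{\pi_{\mathrm E}} .
\]
We divide by $\pi_{\mathrm E}$. Both $\Delta/\pi_{\mathrm E}$ and $g(\Delta)/\pi_{\mathrm E}$ vanish by \eqref{eq:weights}, so
\begin{equation}\label{eq:ht}
\ln|\M|-h_t\le n\Ein\eE+o(n).
\end{equation}

\emph{Step 4: comparison.} For the ensemble $\sigma$, equation \eqref{eq:blocks} gives $I_x=h_0-\Ex h_{J_x}$. Lemma~\ref{lem:info}, with $\Ein+1/n$ in place of $\Ein$, then gives
\[
\Ex h_{J_{\tau_2}}-\Ex h_{J_{\kappa_2}}\le nC(\kappa_2,\tau_2)+o(n).
\]
By monotonicity of $h_j$, the left side is at least
\[
h_t-h_k-(h_0-h_N)\big[\Pr(J_{\tau_2}>t)+\Pr(J_{\kappa_2}<k)\big].
\]
Here $h_0-h_N\le\ln d_N\le N\ln n$, and both probabilities decay exponentially in $N$. The last term is therefore $O(\ln n)$, whatever the value of $N$. Adding \eqref{eq:hk} and \eqref{eq:ht}, we obtain
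\[
\ln|\M|\le nC(\kappa_2,\tau_2)+n\Ein(\eB+\eE)+o(n).
\]
Letting $\kappa_2\downarrow\kappa$ and $\tau_2\uparrow\tau$ proves \eqref{eq:expupper}.

Finally, suppose that all $\rho_m$ have exactly $N$ photons. Then $\pi_0=1$ and $\omega_x=\bigoplus_j\Pr(J_x=j)\sigma^{(j)}$. Bob's error given $k$ photons is at most $\epsilon/\pi_{\mathrm B}\to0$, and the leakage given $t$ photons is at most $\Delta/\pi_{\mathrm E}\to0$. The inequalities \eqref{eq:fano}, applied to these two blocks, replace the right sides of \eqref{eq:hk} and \eqref{eq:ht} by $o(n)$. Step 4 then bounds the rate by $C(\kappa,\tau)$.
\end{IEEEproof}

\section{Concluding Remarks}
We determined the secrecy capacity of the pure-loss bosonic wiretap channel when reliability and secrecy are required at different transmissivities. Coherent states are optimal exactly when $\kappa+\tau\le1$. With any margin beyond this, attaining capacity requires entanglement across an unbounded number of modes. With such entanglement, secrecy against an eavesdropper holding half of the light comes at no loss of rate.

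The gain has a cost in hardware. Our explicit scheme is computationally efficient, but it needs single photons and quantum processing at both ends, and its block length is tied to $\Ein$. The gap $\gamma_\ell$ comes from a compactness argument, so we do not know how quickly groups of $\ell$ modes approach capacity. Finding the best rate with squeezed light or photon pairs would be of practical interest.

We have not determined whether codes with indefinite photon number can use the slack $(\eB+\eE)\Ein$ in \eqref{eq:expupper}. Our results also assume a passive eavesdropper, a vacuum environment, and a transmissivity that is constant over the block. Thermal noise and fading within a block remain open.

\end{document}
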